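# The Statistical Price of Constant-Time Density Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much accuracy a univariate density estimator must give up if it may access only $M$ memory cells per observation and $q$ cells per evaluation. Storage is unrestricted, cells hold a sufficiently large multiple of $\log n$ bits, and the evaluation point is not known in advance. Let $q$ and a sufficiently large $M$ be fixed. For i.i.d. data we find the smallest relative excess of mean-squared error over the off-line kernel estimator, in the worst case over evaluation points and a shrinking neighborhood of a smooth positive density. For the Epanechnikov kernel with bandwidth $h\asymp n^{-1/5}$ it is $(nh)^{-1+2/(3^{q+1}-1)}$, and a similar law holds for a class of continuous piecewise polynomial kernels. If a bounded, initially uniform density changes by step functions with $k\le n$ jumps in all, the minimax cumulative risk is $\min\{n,k^{1+1/q}\}$, against $k$ without time constraints. All rates are sharp up to logarithmic factors. The lower bounds cover randomized and nonlinear procedures and use no complexity assumptions.**

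***Index Terms*—Cell-probe model, efficiency, kernel density estimator, minimax risk, on-line density estimator.**

## I. Introduction

Suppose that independent observations $X_1,X_2,\ldots$ from a density $f$ arrive one at a time. The usual benchmark for estimating $f$ at time $n$ is the off-line kernel estimator

$$\hat f_{OFL,n}(x)=\frac1{nh_n}\sum_{i=1}^nK\left(\frac{x-X_i}{h_n}\right).\tag{1}$$

Hall and Patil [8] call an estimator on-line if each observation costs $O(1)$ operations. For second-order kernels, the recursive estimator of Wolverton and Wagner [15] has efficiency 0.9295 relative to (1). Hössjer and Holst [10] store all the data and recompute $M$ terms per step, which raises the efficiency to 0.9977 when $M=2$. Their loss remains a positive constant for every fixed $M$. This raises the question of how much loss is forced by the time constraint itself, once storage is free.

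The answer depends on when $x$ is revealed. Suppose that $x$ is fixed, $f$ is bounded, and $K$ is the Epanechnikov kernel. One can keep the observations within $h_n$ of $x$ in a heap, along with their number and their sum of squared distances to $x$. Only $O(nh_n)$ observations are expected to enter the heap, so (1) is reproduced at constant expected amortized cost. But the applications named in [10], such as classification and recursive quantile estimation, need the estimate at points that are not known beforehand. We study that situation, with worst-case limits of $M$ memory accesses per update and $q$ per evaluation.

For i.i.d. data the price is of second order, and Theorem 1 identifies it. Let $K$ be a continuous, compactly supported, piecewise polynomial kernel with $\int K^2<K(0)$, whose first discontinuous derivative has order $p$. Measure the relative excess of mean-squared error over (1) in the worst case over $x$ and a shrinking neighborhood of a smooth positive density. For fixed $q$ and $M$, the best value attainable with $O(M)$ accesses per update is, up to logarithmic factors,

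$$(Mnh_n)^{-1+1/(1+a+\cdots+a^q)},\qquad a=2p+1.\tag{2}$$

The theorem also covers a range of growing $M$ and $q$. It shows that, with polylogarithmic update time, about $\log_a\log n$ accesses per evaluation are necessary and sufficient to bring the excess within logarithmic factors of $1/(nh_n)$.

When the density undergoes stepwise changes, the price is of first order. Theorem 2 gives the minimax risk for each fixed $q$, up to logarithmic factors. It exceeds the unconstrained risk by a power of the number of changes, until it reaches the trivial order $n$.

Among later statistical results, Yang and Yao [17] trade efficiency against a number of candidate bandwidths. The lower bounds of Quan and Lin [14] and Wu, Wang, and Deng [16] restrict storage, and so do not apply here. Liang *et al.* [12] give dynamic data structures that approximate kernel sums, and [1], [3] contain lower bounds for static problems. The closest lower bounds are those for exact partial sums, due to Fredman and Saks [6] and Pătraşcu and Demaine [13]. We use the chronogram method of [6]. What has to be added is a bound on how well random kernel sums can be approximated, and an argument converting approximation error into statistical risk. We know of no earlier matching bounds on the risk of time-limited density estimators with unrestricted storage.

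## II. Definition of the Estimators

We count operations in the cell-probe model [6], [18]. Logarithms are to base two unless indicated. The memory has $2^w$ cells of $w\ge\log n$ bits each and one further $w$-bit register. Its initial contents do not depend on the data. An *$(M,q,w)$-estimator* $T$ consists of two measurable routines. Both know the current time, the register, and a random seed $\omega$ independent of the data.

- The update routine receives $X_t$. It makes at most $M$ adaptively chosen reads or writes of cells, and may rewrite the register.
- The evaluation routine receives $x\in[0,1]$. It reads at most $q$ adaptively chosen cells and returns $T_t(x)$.

All other computation is free. The class therefore contains every procedure with the corresponding numbers of operations on $w$-bit words. The estimators we construct need only ordinary arithmetic.

Let $K$ be continuous, compactly supported, and polynomial between finitely many knots $\kappa$. Assume that $\int K=1$, and let $r$ be the least positive integer with $\int u^rK(u)\,du\ne0$. Let $p\geq 1$ be the least order of a derivative of $K$ that has a jump, and put $a=2p+1$. Fix an integer $d\ge r$ that bounds the degrees of the pieces of $K$. We write

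$$h=h_n=c_0n^{-1/(2r+1)},\qquad N=nh,$$

so that $h^r\asymp N^{-1/2}$.

Given positive integers $M$ and $q$, set $e_{-1}=0$, $e_l=1+ae_{l-1}$, and

$$G=(MN)^{1/e_q},\qquad \varepsilon=\frac G{MN},\qquad m_l=G^{e_{l-1}}\quad(0\le l\le q).$$

Then $\varepsilon$ is the quantity (2), and

$$m_0=1,\qquad m_l=Gm_{l-1}^a,\qquad m_q^{-a}=\varepsilon.\tag{3}$$

Let $\bar n$ be the largest power of two not exceeding $n$. For $1\le l\le q$, let $\delta_l$ be the largest power of two not exceeding the value of $h/m_l$ at sample size $\bar n$. Define

$$\tau_l=\lceil1/(M\delta_l)\rceil,\qquad \nu_l=\tau_l(\lfloor n/\tau_l\rfloor-1).$$

Suppose that $N\varepsilon\ge1$. Then $M\le m_l\le(MN)^{1/3}$ for $l\ge1$, and so, uniformly in $M$, $q$, and $l$,

$$\delta_l\asymp\frac h{m_l},\qquad n-\nu_l\asymp\tau_l\asymp\frac{m_l}{Mh}=o(n),\qquad h_{\nu_l}-h_n=O\left(\frac{\delta_lm_l^2}{MN}\right)=o(\delta_l).\tag{4}$$

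For a given $x$, put $\varphi(y)=K((x-y)/h)$. Let $\varphi_l$ be the $L^2(dy)$ projection of $\varphi$ onto the functions that are polynomials of degree at most $d$ on each bin $[j\delta_l,(j+1)\delta_l)$. Let $\varphi_0=0$. Our estimator is

$$\hat f_{M,q,n}(x)=\sum_{l=1}^q\frac1{\nu_lh}\sum_{i=1}^{\nu_l}(\varphi_l-\varphi_{l-1})(X_i).\tag{5}$$

The coarse terms use nearly all the data. The fine terms are further out of date, but they are also smaller. The telescoping form is that of multilevel Monte Carlo [9]. The implementation combines power sums, cf. [5], with delayed refreshing of cumulative sums, cf. [4].

Every observation is stored. At level $l$, time is divided into phases of $\tau_l$ steps.

**I. The phase following time $\nu$, a multiple of $\tau_l$**

1) Add $X_{\nu-\tau_l+1},\ldots,X_\nu$ to the power sums of orders $0,\ldots,d$ kept for the bins in $[-1,2)$. Level $l$ keeps its own sums for the grid $\delta_l$ and, if $l>1$, for the grid $\delta_{l-1}$.

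2) In one pass, compute at all points $z$ of these grids
$$P_j(z)=\sum_{i\le\nu}X_i^j\,1\{-1\le X_i<z\},\qquad 0\le j\le d.$$

3) Fill a spare table, with one cell for each bin $I$ of length $\delta_l$ that meets $[0,1]$. The cell receives the values $P_j(z)$ at the endpoints of all bins, in either grid, that lie within $\delta_l$ of some set $I-\kappa h_\nu$.

4) At the end of the phase, exchange the spare table with the one in use.

**II. Change of parameters**

While $n$ runs through $[\bar n,2\bar n)$, prepare a second set of arrays with the parameters of $2\bar n$. Feed it four stored observations per step until it has caught up, and then run its phases. It takes over at time $2\bar n$.

A phase needs $O(\tau_l+1/\delta_l)=O(M\tau_l)$ operations, which we spread evenly over its steps. An update thus costs $O(qM)$.

The function $\varphi_l$ agrees with $\varphi$ outside the bins containing a point $x-\kappa h_n$. It is therefore a polynomial between consecutive endpoints of those bins. By (4), the cell belonging to $x$ holds the $P_j$ at all these endpoints, and at those for $\varphi_{l-1}$. So each term of (5) is obtained from one cell.

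A cell holds a bounded number of power sums. Truncating the data to $O(\log n)$ binary places moves no observation to another bin and changes (5) by at most $n^{-3}$. This is negligible in what follows, and cells of $O(\log n)$ bits suffice.

## III. Risk Efficiency

Write $R(K)=\int K^2$. We use two assumptions.

i) The kernel and bandwidth are as in Section II, and $R(K)<K(0)$.

ii) On $[-1,2]$, the density $f_0$ is bounded away from zero and has bounded derivatives up to order $\max(p,r)$.

The inequality in i) holds whenever $K$ is nonnegative and largest at zero.

A lower bound requires some uniformity in $f$, since the constant estimator $f_0$ cannot be beaten at $f_0$. Let $\mathcal F_n$ be the set of densities $f$ such that, on $[-1,2]$,

$$|(f-f_0)^{(j)}|\le N^{-1/2}h^{-j}\log n,\qquad j=0,\ldots,p.$$

A bound on a highest derivative is understood as a Lipschitz condition on the preceding one. Apart from the logarithm, these perturbations have the height of a standard error and the width of the kernel. Define the loss of efficiency of $T$ by

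$$\mathcal L_n(T)=\sup_{0\le x\le1}\ \sup_{f\in\mathcal F_n}\frac{E_f(T_n(x)-f(x))^2}{E_f(\hat f_{OFL,n}(x)-f(x))^2}-1.$$

Lemma 3 below shows that $\mathcal L_n(T)\ge-n^{-2}$ for every estimator, however it is computed. Thus (1) is essentially optimal for this criterion, and $\mathcal L_n$ measures the effect of the time constraint alone.

*Theorem 1:* Assume i) and ii). There are constants $C$ and $n_*$, depending only on $K$, $c_0$, and $f_0$, with the following properties. Let $n\ge n_*$, $M\ge1$, $1\le q\le\log n$, and

$$\varepsilon=(MN)^{-1+1/(1+a+\cdots+a^q)}.$$

a) If $N\varepsilon\ge1$ and $w\ge C\log n$, then (5) is a $(CqM,q,w)$-estimator, and its loss is at most $Cq^2\varepsilon\log n$.

b) If $w\ge\log n$ and $N\varepsilon\ge w^C$, then every $(M,q,w)$-estimator satisfies $\mathcal L_n(T)\ge w^{-C}\varepsilon$.

For fixed $M$ and $q$ and $w=n^{o(1)}$, both conditions on $N\varepsilon$ hold for all large $n$. In the proofs, $\hat f=\hat f_{OFL,n}$, and $c$ and $C$ are positive constants that may change from line to line.

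*Proof of a):* The operations were counted in Section II. Put $\rho_l=\varphi-\varphi_l$. Since $|\varphi^{(p)}|\le Ch^{-p}$, Taylor's formula gives $|\rho_l|\le Cm_l^{-p}$. Also, $\rho_l$ vanishes outside a set of length $Ch/m_l$. Hence

$$\int\rho_l^2\le Chm_l^{-a},\qquad 0\le l\le q.\tag{6}$$

On each bin, $\rho_q$ is orthogonal to polynomials of degree at most $d$. Subtracting Taylor polynomials from a function $g$ therefore gives, for $p\le j\le d$,

$$\left|\int\rho_qg\right|\le Chm_q^{-p-1}\delta_q^j\sup|g^{(j)}|\le C\varepsilon h^{j+1}\sup|g^{(j)}|.\tag{7}$$

Let $\tilde f=N^{-1}\sum_{i\le n}\varphi_q(X_i)$. This is the conditional expectation of (5) given the unordered sample. So the mean-squared error of (5) exceeds that of $\tilde f$ by

$$\begin{aligned}E(\hat f_{M,q,n}(x)-\tilde f)^2&\le\frac q{h^2}\sum_{l=1}^q\left(\frac1{\nu_l}-\frac1n\right)\int(\varphi_l-\varphi_{l-1})^2f\\&\le Cq\sum_{l=1}^q\frac{m_lm_{l-1}^{-a}}{MN^2}=\frac{Cq^2\varepsilon}N,\end{aligned}\tag{8}$$

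where we used (3), (4), and (6).

Next let $\mu=E\hat f(x)$, $b=\mu-f(x)$, and $b_1=h^{-1}\int\rho_qf$. The mean-squared error of $\tilde f$ minus that of $\hat f(x)$ equals

$$b_1^2-2bb_1+\frac1{nh^2}\int(\rho_q^2-2\rho_q\varphi)f+\frac{2\mu b_1-b_1^2}n.\tag{9}$$

Apply (7) to $f_0$ with $j=\max(p,r)$, and to $f-f_0$ with $j=p$. This gives $|b_1|\le C\varepsilon N^{-1/2}\log n$. Since $|(\varphi f)^{(p)}|\le Ch^{-p}$, (6) and (7) bound the integral in (9) by $Ch\varepsilon$. As $\varepsilon\le N^{-3/4}$, it follows that (9) is at most $C(b^2+1/N)\varepsilon\log n$. The mean-squared error of $\hat f(x)$ is of order $b^2+1/N$, uniformly in $x$ and $f$. Together with (8), this proves a). ∎

Part b) rests on three lemmas. The first is the chronogram argument of [6], in the form we need.

*Lemma 1:* Let $T$ be an $(M,q,w)$-estimator, and fix times $n=t_{-1}\ge t_0\ge\cdots\ge t_q\ge0$. For each $0\le i\le q$ there is a family $\mathcal G_i$ of functions, determined by $\omega,X_1,\ldots,X_{t_i}$, with

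$$\log|\mathcal G_i|\le w+2wM(n-t_{i-1}).$$

For every realization there are $g_i\in\mathcal G_i$ such that, at each $x$, $T_n(x)$ equals one of $g_0(x),\ldots,g_q(x)$.

*Proof:* Call the steps $t_i+1,\ldots,t_{i-1}$ epoch $i$. Start from the memory at time $t_i$, perform any $M(n-t_{i-1})$ writes, and give the register any value. Let $\mathcal G_i$ consist of the functions that the evaluation routine for time $n$ returns on these memories. A write is specified by $2w$ bits, which gives the bound on $|\mathcal G_i|$.

To obtain $g_i$, give their true final contents to the register and to the cells written after time $t_{i-1}$. The resulting memory differs from the true one only in cells last written in epoch $i$. An evaluation at $x$ reads at most $q$ cells, and there are $q+1$ epochs. For some $i$ it reads no such cell, and then $T_n(x)=g_i(x)$. ∎

The second lemma says that a small family of functions cannot approximate a random kernel sum, even on a small set.

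*Lemma 2:* There is a constant $C_1$ such that the following holds for large $n$, with $\Lambda=w^{C_1}$ and $\eta=1/(4w)$. Let $Y_1,\ldots,Y_\nu$ be i.i.d. with density $f_0$, where $\nu\le n$, and put $S(x)=\sum_iK((x-Y_i)/h)$. Let $1/\delta$ be an integer, and suppose that

$$m:=h/\delta\ge\Lambda,\qquad \nu\delta\ge\Lambda,\qquad w\le B\le1/(\Lambda\delta).$$

Let $\mathcal G$ be a fixed family of at most $2^B$ measurable functions. Then, with probability at least $1-\eta$, all the sets

$$E_g=\{x\in[0,1]:|S(x)-g(x)|\le\Lambda^{-1}(\nu hm^{-a})^{1/2}\},\qquad g\in\mathcal G,$$

have Lebesgue measure at most $\eta$.

*Proof:* Put $L=d+2$, $\theta=\eta^L/4$, and $\sigma=\theta/L^2$. Call $u\in[0,1]^L$ separated if its coordinates are at least $\sigma$ apart. The other $u$ have measure at most $\theta$. Divide $[0,1]$ into intervals $I=[z_I,z_I+\delta]$, and put $x_{I,j}=z_I+\delta u_j$.

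Fix a separated $u$ and consider the divided differences

$$D_Ig=\sum_{j=1}^L\lambda_jg(x_{I,j}),\qquad\lambda_j=\prod_{i\ne j}(u_j-u_i)^{-1}.$$

They annihilate polynomials of degree at most $d$, and $\sum|\lambda_j|\le L\sigma^{1-L}$. An observation therefore contributes to $D_IS$ only if it lies in $A_I=\bigcup_\kappa(I-\kappa h)$. Each $A_I$ meets fewer than $C_2$ of the others, for a constant $C_2$.

Near some knot $\kappa_0$ we can write

$$K(\kappa_0+t)=Q(t)+\sum_{i=p}^d\alpha_it_+^i,$$

where $Q$ is a polynomial of degree at most $d$ and $\alpha_p\ne0$. Let $u^*$ be the largest coordinate of $u$. Its coefficient $\lambda^*$ is at least one. Consider an observation at $z_I-\kappa_0h+\delta v$ with $u^*-\sigma\le v\le u^*-\sigma/2$. These positions form an interval $A_I'\subset A_I$. Such an observation contributes exactly

$$\lambda^*\sum_{i=p}^d\alpha_i\left(\frac{u^*-v}m\right)^i$$

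to $D_IS$. Since $m$ is large, this has the sign of $\alpha_p$ and modulus at least $\gamma=\frac12|\alpha_p|(\sigma/(2m))^p$.

For the moment, replace $\nu$ by a Poisson variable with mean $\nu$. The number of observations in $A_I'$ is then Poisson with mean at least $\mu=c\sigma\nu\delta$, so each of its values has probability at most $\mu^{-1/2}$. Condition on the observations outside $A_I'$, and on an infinite i.i.d. list from which the observations in $A_I'$ are taken in order. Then $D_IS$ is monotone in their number, with increments of size at least $\gamma$. With $\zeta=\theta/(6eC_2)$ and $C_1$ large, we obtain

$$P\left(|D_I(S-g)|\le\zeta\gamma\sqrt\mu\right)\le2\zeta+\mu^{-1/2}\le3\zeta.\tag{10}$$

Among any $\theta/\delta$ or more intervals, there are $\ell=\lceil\theta/(C_2\delta)\rceil$ whose sets $A_I$ are disjoint. For these, the events in (10) are independent. Hence the probability that at least $\theta/\delta$ of the events occur is at most

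$$\binom{1/\delta}{\ell}(3\zeta)^\ell\le(3e\zeta C_2/\theta)^\ell=2^{-\ell}.$$

Let $\mathcal A_u$ be the event that this happens for some $g\in\mathcal G$. The Poisson sample size equals $\nu$ with probability at least $1/(e\sqrt\nu)$. So for the original sample,

$$P(\mathcal A_u)\le e\sqrt n\,2^{B-\ell}.\tag{11}$$

Now suppose that some $E_g$ has measure greater than $\eta$. Let $F(u)$ be the fraction of intervals $I$ for which all the $x_{I,j}$ lie in $E_g$. Jensen's inequality gives $\int F(u)\,du\ge\eta^L=4\theta$. So $F(u)\ge\theta$ on a set of separated $u$ of measure at least $\theta$.

The numbers $\theta$, $\sigma$, and $\zeta$ are bounded below by fixed powers of $1/w$, and $\nu hm^{-a}=\nu\delta m^{-2p}$. For $C_1$ large, therefore,

$$L\sigma^{1-L}\Lambda^{-1}(\nu hm^{-a})^{1/2}\le\zeta\gamma\sqrt\mu.$$

Thus $\mathcal A_u$ occurs for all these $u$. By Fubini's theorem and (11), our supposition has probability at most $\theta^{-1}e\sqrt n\,2^{B-\ell}$. For $C_1$ large we have $\ell\ge\theta\Lambda B/C_2\ge wB$. Since $B\ge w\ge\log n$, the probability is less than $\eta$. ∎

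An estimator that differs from (1) need not be worse at a given density. The last lemma shows that it must be worse somewhere in $\mathcal F_n$. The proof is a local, quantitative form of the classical admissibility argument for linear estimators in exponential families, cf. Karlin [11].

*Lemma 3:* For large $n$, every estimator $T$ and every $x\in[0,1]$ satisfy

$$\mathcal L_n(T)\ge cN\,E_{f_0}(T_n(x)-\hat f(x))^2-n^{-2}.$$

*Proof:* We may assume that $\mathcal L_n(T)<\infty$. Put $\Delta=T_n(x)-\hat f(x)$ and $A=(\log n)^{3/4}$. Consider the densities

$$f_\xi(y)=f_0(y)\exp\{\xi N^{-1/2}\varphi(y)-\psi(\xi)\},\qquad|\xi|\le3A,$$

where $\psi$ is the normalizing function. For $j\le p$ we have $|(f_\xi-f_0)^{(j)}|\le C|\xi|N^{-1/2}h^{-j}$ on $[-1,2]$. So $f_\xi\in\mathcal F_n$, and $E_\xi\Delta^2$ is bounded in $\xi$. The score of the sample is $\sqrt N(\hat f(x)-E_\xi\hat f(x))$.

Let $b(\xi)=\sqrt N(E_\xi\hat f(x)-f_\xi(x))$. Since $K$ has order $r$, $b(0)=O(1)$. Moreover, uniformly in $x$ and $\xi$,

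$$\begin{aligned}b'(\xi)&=N\operatorname{Var}_\xi\hat f(x)-f_\xi(x)\left(K(0)-\int\varphi f_\xi\right)\\&=f_0(x)(R(K)-K(0))+o(1).\end{aligned}$$

By i) and ii), $b'$ lies between two negative constants. So the weight $\pi(\xi)=\exp\int_0^\xi b$ is at least $c$ on $[-1,1]$, and at most $Ce^{-c\xi^2}$ throughout.

Put $v(\xi)=\sqrt NE_\xi\Delta$. Differentiation under the expectation gives $v'=N\operatorname{Cov}_\xi(\Delta,\hat f(x))$. Hence $N$ times the excess of the mean-squared error of $T_n(x)$ over that of $\hat f(x)$ is

$$H(\xi)=NE_\xi\Delta^2+2v'(\xi)+2b(\xi)v(\xi).$$

Let $\chi$ equal one on $[-A,A]$, fall linearly to zero at $\pm2A$, and vanish beyond. Since $(v'+bv)\pi=(v\pi)'$, integration by parts gives

$$\begin{aligned}\int H\chi^2\pi&=\int NE_\xi\Delta^2\,\chi^2\pi-4\int v\chi\chi'\pi\\&\ge\frac12\int NE_\xi\Delta^2\,\chi^2\pi-8\int(\chi')^2\pi,\end{aligned}\tag{12}$$

where we used $v^2\le NE_\xi\Delta^2$. The last integral is $O(e^{-cA^2})=o(n^{-2})$.

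The likelihood ratios of the sample under $\xi$ and $-\xi$, relative to $f_0$, have product $\exp\{-n\psi(\xi)-n\psi(-\xi)\}$. This is at least $c$ for $|\xi|\le1$, because $n\psi''=N\operatorname{Var}_\xi\hat f(x)=O(1)$. Their sum is then bounded below as well. Consequently (12) is at least $cNE_{f_0}\Delta^2-o(n^{-2})$.

On the other hand, $H(\xi)\le\mathcal L_n(T)W(\xi)$, where $W(\xi)=NE_\xi(\hat f(x)-f_\xi(x))^2$ lies between $c$ and $C(1+\xi^2)$. So $\int W\chi^2\pi$ lies between two positive constants, and the lemma follows. ∎

*Proof of Theorem 1 b):* Apply Lemma 1 with epoch lengths

$$n_i=t_{i-1}-t_i=\left\lfloor\frac{G^{e_i}}{2Mh}\right\rfloor,\qquad 0\le i\le q.$$

Since $G/M=N\varepsilon$ is large, these lengths grow at least geometrically and sum to at most $n$. Also

$$\log|\mathcal G_i|\le B_i:=3wG^{e_{i-1}}/h.$$

Fix $i$, and condition on $\omega$ and all observations outside epoch $i$. This fixes the family of functions

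$$Ng-\sum_{t\le n,\ t\notin\text{epoch }i}K\left(\frac{\cdot-X_t}h\right),\qquad g\in\mathcal G_i.$$

We apply Lemma 2 to this family and the observations of epoch $i$, with $B=B_i$ and $1/\delta=\lceil\Lambda B_i\rceil$. Then $\Lambda\le m\le4w\Lambda G^{e_{i-1}}$. Since $e_i-ae_{i-1}=1$,

$$n_i\delta\ge n_ihm^{-a}\ge\frac{N\varepsilon}{4(4w\Lambda)^a}=:V.$$

If the constant in b) is large enough, then $V\ge\Lambda$, and the hypotheses of Lemma 2 hold.

Now $(q+1)\eta\le1/2$. So with probability at least $1/2$, there is a set of measure at least $1/2$ on which $N|g_i-\hat f|>\sqrt V/\Lambda$ for every $i$. By Lemma 1, the same inequality holds there for $T_n$. Therefore

$$\int_0^1NE_{f_0}(T_n(x)-\hat f(x))^2\,dx\ge\frac V{4N\Lambda^2}\ge w^{-C_3}\varepsilon$$

for a constant $C_3$. Lemma 3 gives $\mathcal L_n(T)\ge cw^{-C_3}\varepsilon-n^{-2}$. The last term is absorbed when $N\varepsilon\ge w^C$ with $C$ large. ∎

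TABLE I
EXPONENTS $\alpha$ OF THE OPTIMAL LOSS $n^{-\alpha+o(1)}$, FOR CONSTANT UPDATE TIME AND $h\asymp n^{-1/5}$

| Kernel | $a$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|
| Epanechnikov | 3 | 0.600 | 0.738 | 0.780 |
| Biweight | 5 | 0.667 | 0.774 | 0.795 |
| Triweight | 7 | 0.700 | 0.786 | 0.798 |

Table I shows that the cost of being on-line is governed by the smoothness of the kernel. The exponents approach $4/5$, but no fixed $q$ attains it.

Theorem 1 also tells us how large $q$ must be to close this gap. Suppose that $M$, $w$, and $N\mathcal L_n(T)$ are bounded by powers of $\log n$. Then b) forces $N^{1/e_q}$ to be bounded by such a power, so

$$q\ge\log_a\log n-O(\log\log\log n).$$

Conversely, take $M=1$ and $q=\lceil\log_a\log n\rceil$ in a). The update time is $O(\log\log n)$, and the loss is $O(N^{-1}\log n\,(\log\log n)^2)$.

## IV. Changing Densities

The estimator (5) can use outdated tables because old and new observations have the same distribution. We now drop that assumption.

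Let $X_1,\ldots,X_n$ be independent, with densities $f_1,\ldots,f_n$ on $[0,1)$. In this section $f_0\equiv1$. Let $\mathcal C_k$ be the class of sequences such that $f_t\le2$, each $f_t-f_{t-1}$ is a step function, and these differences have at most $k$ jumps in $(0,1)$ altogether. The times, places, and sizes of the changes are unknown. The cumulative risk is

$$\mathcal R_{n,k}(T)=\sup_{\mathcal C_k}\sum_{t=1}^nE\int_0^1(T_t-f_t)^2.$$

The estimator may depend on $n$ and $k$. Constants now depend only on $q$.

Put $J=\lceil\log n\rceil$. For a dyadic interval $I$ of depth $j<J$, that is, of length $2^{-j}$, let $\psi_I$ equal $1$ on its left half, $-1$ on its right half, and zero elsewhere. The Haar coefficient $\theta_{I,t}=2^j\int\psi_If_t$ lies in $[-1,1]$. We estimate it by a value $v_I$ that is seldom switched. The restart rule is of a familiar kind; see [2], [7] for related rules for a scalar mean. Let $\lambda$ be a large constant times $\log n$.

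**I. Updating the coefficients**

For $I$ of depth $j$, divide time into rounds of $2^j$ steps. Let $Z_i$ be the sum of $\psi_I(X_t)$ over round $i$. The rounds are grouped into stages, and $v_I$ is constant within a stage. The first stage has $v_I=0$ and unlimited allotted length. After each round:

1) Examine the windows $W$ of $1,2,4,\ldots$ rounds that end with this round and lie in the current stage. If some window average satisfies $|\bar Z_W-v_I|>3\lambda|W|^{-1/2}$, raise an alarm. Start a stage with allotted length one and $v_I=0$.

2) Otherwise, if the stage has reached its allotted length, start a stage with twice that allotted length. Its value is the average of the $Z_i$ over the finished stage, clipped to $[-1,1]$.

This work is done during the next round, for one interval of each depth per step. With stored cumulative sums of the $Z_i$, it costs $O(\log^2n)$ operations per step.

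**II. Updating the tables**

Let $V_{i,j}$ be a table of the values of $\sum v_I\psi_I$, summed over depths $i,\ldots,j-1$, on the $2^j$ intervals of depth $j$. Put

$$j_l=\min\{J,\ l\lceil(\log k)/q\rceil\},\qquad j_*=j_{q-1}.$$

We maintain $V_{j_{l-1},j_l}$ for $1\le l<q$, and $V_{j_*,j}$ for $j_*\le j\le J$.

Each table has a queue of pending switches and corrects up to $M$ entries per step. It is *behind* if its queue is nonempty at the end of the step. The register holds the largest $j$ for which $V_{j_*,j}$ is not behind; the zero table $V_{j_*,j_*}$ always qualifies. An evaluation adds $1$, the entries at $x$ of the first $q-1$ tables, and the entry at $x$ of $V_{j_*,j}$. It clips the result to $[0,2]$.

**III. Thinning**

Parts I and II cost $O(M\log^2n)$ per step. To reduce this to $O(M)$, put $H=\lceil\log^2n\rceil$. Use only $X_H,X_{2H},\ldots$, and spread each update over the next $H$ steps. Each table cell also records the last update that changed it and its content before that update. The register is changed only on completion. An evaluation can then use the tables as they stood after the last completed update.

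*Theorem 2:* Fix $q\ge1$. There are constants $c,C>0$ such that the following holds for large $n$, $1\le k\le n$, and $M\ge1$.

a) If $w\ge C\log n$, the procedure above is a $(CM,q,w)$-estimator with

$$\mathcal R_{n,k}\le(\log n)^C\min\left\{n,\ k+\frac{k^{1+1/q}}M\right\}.$$

b) If $w\ge\log n$, every $(M,q,w)$-estimator satisfies

$$\mathcal R_{n,k}\ge c\min\left\{n,\ k+\frac{k^{1+1/q}}{w^CM}\right\}.$$

c) Among all estimators $T_t$ based on $X_1,\ldots,X_t$, the minimax risk lies between $3k/16$ and $k(\log n)^C$.

*Proof:* We begin with a), at first without thinning. Let $s_I$ be the number of changes of $\theta_{I,t}$. A change requires a jump of $f_t-f_{t-1}$ inside $I$, so $\sum_Is_I\le kJ$.

Fix $I$. The mean $\mu_i=EZ_i$ is the average of $\theta_{I,t}$ over round $i$. Starting from $\mu_0=0$, these means change at most $2s_I$ times. Also $\operatorname{Var}Z_i\le2$, and the summands of $Z_i$ are bounded by one. By Bernstein's inequality, with probability at least $1-1/n$,

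$$|\bar Z_W-E\bar Z_W|\le\lambda|W|^{-1/2}\quad\text{for all }I\text{ and all windows }W.\tag{13}$$

The complementary event contributes at most $4$ to the risk, so assume (13).

Alarms divide the rounds into runs. We claim that no alarm occurs in a run while its mean stays constant, this constant being zero for the first run. For the first run, and for stages of length one, this is immediate from (13). In a later stage of allotted length $\ell$, the error of $v_I$ is at most $\lambda(2/\ell)^{1/2}$, and the claim follows from $1+\sqrt2<3$. Hence there are at most $2s_I$ alarms and $Cs_I\log n$ new stages. The total number $S$ of switches satisfies

$$S\le Ck\log^2n.\tag{14}$$

Cut the rounds into at most $1+Cs_I\log n$ stretches on which the stage and the mean are constant. A stretch of $\ell\ge2$ rounds contains a tested window of length at least $\ell/2$ that raised no alarm. So $|v_I-\mu_i|\le4\lambda(2/\ell)^{1/2}$ there, and the sum of $(v_I-\mu_i)^2$ over any stretch is at most $32\lambda^2$.

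Round $i$ contributes $(v_I-\mu_i)^2$ to $\sum_t2^{-j}(v_{I,t}-\theta_{I,t})^2$, unless it contains a switch or a change, or is incomplete. In those cases it contributes at most $4$. If $s_I=0$, all contributions vanish. The Haar terms of depth at least $J$ have total squared norm at most $4k/n$ at each time. Thus $g_t=1+\sum_Iv_{I,t}\psi_I$ satisfies

$$\sum_t\int(g_t-f_t)^2\le Ck\log^4n.\tag{15}$$

A switch affects at most $2^{j-i}$ entries of $V_{i,j}$. So this table is behind in at most $S2^{j-i}/M$ steps. In particular, the steps in which one of the first $q-1$ tables is behind cost at most $CSk^{1/q}/M$ in all.

In any other step, suppose that the register holds $j$. Before clipping, the output is $g_t$ without its terms of depth at least $j$. These terms are absent if $j=J$. Otherwise their squared norm is at most $S2^{-j}$, and $V_{j_*,j+1}$ is behind. Summed over time, their squared norms are at most

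$$\sum_{j=j_*}^{J-1}S2^{-j}\cdot\frac{S2^{j+1-j_*}}M\le\frac{2JS^2}{Mk^{1-1/q}}.$$

With (14) and (15), this bounds the risk by $(\log n)^C(k+k^{1+1/q}/M)$.

The thinned sequence also has at most $k$ jumps. At time $t$, the thinned procedure reports its estimate of some $f_{t'}$ with $t-t'<2H$. We have $f_t=f_{t'}$ for all but $2Hk$ values of $t$. So thinning multiplies the bound by $H$ and adds at most $8Hk$. The risk is also at most $4n$, and a) follows.

For c), the upper bound is a) with $M=k$. For the lower bound, let $f_t=1\pm\frac12\psi_{[0,1)}$ with independent fair signs for $t\le k$, and keep $f_t$ fixed afterwards. The posterior probabilities of the sign at time $t\le k$ are $3/4$ and $1/4$. So each of these steps has Bayes risk $3/16$.

It remains to prove b). Put $\eta=1/(2q+2)$ and $\Lambda=\lceil12w/\eta^2\rceil$. Let $D$ be the largest nonnegative integer with

$$2(q+1)\Lambda(\Lambda MD)^q\le k.$$

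If $D=0$, then $k^{1/q}\le w^CM$, and b) follows from c). Otherwise define

$$m_0=\Lambda,\qquad\tau_i=Dm_i,\qquad m_i=\Lambda M\tau_{i-1}\quad(i\ge1).$$

Each $\tau_{i-1}$ divides $\tau_i$, and the maximality of $D$ gives $\tau_q\ge w^{-C}k^{1+1/q}/M$.

Let $f_t=1+\sum_{i=0}^qu_{i,t}$, with random functions $u_{i,t}$ defined as follows. On each of $m_i$ equal subintervals of $[0,1)$, $u_{i,t}$ equals $U$ on the left half and $-U$ on the right half. The amplitudes $U$ are independent and uniform on $[-\eta,\eta]$. Those of level $i$ are drawn afresh at times $1,\tau_i+1,2\tau_i+1,\ldots$, until time $\min(n,\tau_q)$. Each draw creates fewer than $2m_i$ jumps, so there are at most $2(q+1)m_q\le k$ jumps in all. Since $1/2\le f_t\le3/2$, the sequence belongs to $\mathcal C_k$.

Fix $t\le\min(n,\tau_q)$. Apply Lemma 1 at time $t$, with $t_i$ the largest multiple of $\tau_i$ strictly below $t$. Then $\log|\mathcal G_i|\le3wm_i/\Lambda$. The function $u_{i,t}$ is drawn at time $t_i+1$. It is therefore independent of the family

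$$\Big\{g-1-\sum_{j\ne i}u_{j,t}:\ g\in\mathcal G_i\Big\}.$$

For a fixed function, consider the fraction of each subinterval on which it is within $\eta^2/2$ of $u_{i,t}$. These $m_i$ fractions are independent, and each has mean at most $\eta/2$. By Hoeffding's inequality and a union bound, the probability that some member of the family is this close on a set of measure greater than $\eta$ is at most

$$2^{3wm_i/\Lambda}e^{-m_i\eta^2/2}\le e^{-m_i\eta^2/4}\le\eta.$$

By Lemma 1, with probability at least $1/2$ we have $|T_t-f_t|>\eta^2/2$ on a set of measure at least $1/2$. Summing over $t$ gives a Bayes risk of at least $\eta^4\min(n,\tau_q)/16$. Together with c), this proves b). ∎

For example, fix $M$ and $q$, let $w=O(\log n)$, and take $k=\lfloor n^\gamma\rfloor$ with $q/(q+1)<\gamma<1$. Without time constraints, the average risk $\mathcal R_{n,k}/n$ can be made to vanish at a polynomial rate. For every $(M,q,w)$-estimator it stays bounded away from zero.
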